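# Sharp conditions for benign overfitting in leaky ReLU networks trained with the hinge loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A model overfits benignly if it interpolates corrupted labels and nevertheless predicts clean labels accurately. We study this phenomenon for two-layer leaky ReLU networks with slope $\alpha$, trained by gradient descent (GD) on the hinge loss. The data are $n$ points in $\mathbb R^d$ with signal strength $\gamma$ and $k$ flipped labels. Karhadkar et al. (2024) proved benign overfitting when $d=\Omega(n)$, $\gamma=\Omega(1/k)$ and $k=O(\alpha^2n)$. We weaken all three conditions. First, $d=\Omega(k\log(en/k))$ suffices, and this order is optimal. Second, for $\gamma=o(1/k)$, $d/n\to\infty$ and every noise rate below one half, we determine the test error with its sharp constant. It is $\Phi(-S+o(1+S))$, where

$$S=\Big(1-\frac{2k}{n}\Big)\sqrt{\frac{d}{4k+1/(n\gamma^2)}}.$$

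This places the transition between benign and harmful overfitting at $\gamma\asymp1/\sqrt{nd}$. Finally, a restriction on the noise rate is unavoidable for stronger signals: at any noise rate above one third, GD with a small slope can interpolate with test error tending to one.

## 1 Introduction

Neural networks that fit mislabeled examples exactly often lose little accuracy on new data. A theory of this *benign overfitting* should say how large the input dimension must be, how weak the signal may be, and how many labels may be wrong. Most analyses of trained networks on mixture data need nearly orthogonal inputs, which forces the dimension $d$ to be at least quadratic in the sample size $n$.

Karhadkar, George, Murray, Montúfar and Needell (2024) removed this requirement for leaky ReLU networks trained on the hinge loss. Their main theorem gives test error at most $\exp(-c\alpha^2d/k)$ for GD, provided that

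$$d=\Omega(n),\qquad \gamma=\Omega(1/k),\qquad k=O(\alpha^2n).$$

They also show that overfitting is harmful when $\gamma=O(\alpha^3/d)$. These results do not cover the signal range $1/d\ll\gamma\ll1/k$, noise rates above a small multiple of $\alpha^2$, or dimensions below the sample size. In this work we address all three, for the same data model, network and algorithm.

### 1.1 Summary of contributions

- In Theorem 3.1, we extend the main theorem of Karhadkar et al. to $d=\Omega(k\log(en/k))$, which can be far smaller than $n$. For GD we also raise the admissible noise rate from order $\alpha^2$ to order $\alpha$. Proposition 3.2 shows that the condition on the dimension is optimal.
- In Theorem 3.3, we find the test error with its sharp constant when $k\gamma$ and $n/d$ are small, at every noise rate below $1/2$. The formula does not depend on the slope, the width or the step size.
- In Corollary 3.4, we show that for $d=\Omega(n)$ and a small constant noise rate, the test error has exponent of order $\min\{d/k,nd\gamma^2\}$ for every $\gamma$. This closes the gap between the benign and harmful regimes.
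- In Theorem 3.5, we show that at any noise rate in $(1/3,1/2)$, increasing the signal strength can move the limiting test error from zero to one.

### 1.2 Related work

Benign overfitting is best understood for linear models, beginning with regression (Bartlett et al., 2020). For classification with flipped labels, see Chatterji and Long (2021), Shamir (2022), Hashimoto et al. (2025) and Tsigler et al. (2025). The exponent $nd\gamma^2$, usually written $n\|\mu\|^4/d$, and the saturation of the error at strong signal are familiar from this literature. Montanari et al. (2019) give exact asymptotics for max-margin classifiers. These works study predictors defined by a formula or a convex program. No such description is known for the point at which GD on the hinge loss stops.

For shallow networks with flipped labels, Frei et al. (2022), Xu and Gu (2023), Frei et al. (2023a), George et al. (2023) and Kornowski et al. (2023) prove benign overfitting on nearly orthogonal inputs. Cao et al. (2022) and Kou et al. (2023) find sharp signal thresholds for convolutional networks, again with $d$ at least quadratic in $n$. Hashimoto (2026) bounds the error of leaky ReLU networks trained on the exponential loss from both sides, up to constants in the exponent. That work has no label flips, and for isotropic noise its hypotheses imply $d=\Omega(n^2)$. The closest work is Karhadkar et al. (2024), whose setting we adopt.

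Several of our ingredients are borrowed. The perceptron argument in Lemma C.1 is due to Brutzkus et al. (2018) and Karhadkar et al. Our passage from a norm bound to a test error bound, and our lower bound at strong signal, also follow the latter paper. Tracking the coefficients of the training points in each neuron follows Cao et al. (2022). The linear decision boundary of a network with two distinct neurons was used by Frei et al. (2023b). The scale $k\log(en/k)$ and Lemmas A.2 and A.3 come from compressed sensing (Candès and Tao, 2005; Donoho and Tanner, 2005; Candès et al., 2006). Lemma A.4 combines these lemmas with the dyadic decomposition of the Rademacher–Menshov theorem.

## 2 Preliminaries

We write $\Phi$ for the standard normal distribution function and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ may change between lines, and are absolute unless stated otherwise.

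### 2.1 Data model

Fix $d\ge2$, a unit vector $v\in\mathbb R^d$, $\gamma\in(0,1)$, and a set $\mathcal B\subset[n]$ of size $k$, where $1\le k\le n/2$. Let $\mathcal G=[n]\setminus\mathcal B$. The inputs are

$$x_i=\sqrt\gamma\,y_iv+\sqrt{1-\gamma}\,n_i,\qquad n_i\sim\mathcal N\big(0,\tfrac1d(I-vv^\top)\big),$$

where the $y_i$ are uniform signs and all $y_i,n_i$ are independent. The observed label is $\hat y_i=\beta_iy_i$, with $\beta_i=1$ on the clean set $\mathcal G$ and $\beta_i=-1$ on the corrupt set $\mathcal B$. We split these sets into $\mathcal G_\pm$ and $\mathcal B_\pm$ according to $y_i$. A test pair $(x,y)$ is an independent copy of $(x_1,y_1)$.

### 2.2 Architecture and learning algorithm

For $\alpha\in(0,1]$ and $\sigma(r)=\max(r,\alpha r)$, the network and its test error are

$$f(W,x)=\sum_{j=1}^{2m}(-1)^j\sigma(\langle w_j,x\rangle),\qquad \operatorname{err}(W)=\mathbb P_{(x,y)}\big(yf(W,x)\le0\big).$$

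GD on the loss $\sum_i\max\{0,1-\hat y_if(W,x_i)\}$ performs the updates

$$w_j\leftarrow w_j+\eta(-1)^j\sum_{i:\ \hat y_if(W,x_i)<1}\dot\sigma(\langle w_j,x_i\rangle)\,\hat y_ix_i,$$

with the convention $\dot\sigma(0)=1$. Every statement about GD is made under the following assumption of Karhadkar et al.

**Assumption 1.** $\eta\le1/(mn\max_i\|x_i\|^2)$, and $\|w_j^{(0)}\|\le\sqrt\alpha/(m\min_i\|x_i\|)$ for all $j$.

### 2.3 Approximate margin maximization

For linearly separable data, let $w^*$ be the shortest vector with $\hat y_i\langle w^*,x_i\rangle\ge1$ for all $i$. Following Karhadkar et al., an algorithm $\mathcal A$ is *approximately margin maximizing* if there is an $M$ with the following property. On every separable data set, its output satisfies $\hat y_if(W,x_i)\ge1$ for all $i$ and $\|W\|_F\le M\|w^*\|$. The infimum of such $M$ is denoted $|\mathcal A|$.

## 3 Main results

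Our first result lets the number of corruptions, rather than the sample size, govern the dimension.

**Theorem 3.1.** *Let $K=k+1/\gamma$ and suppose $d\ge Ck\log(en/k)$. With probability at least $1-Ce^{-c\min(n,d)}$, the data are linearly separable and the following hold.*

1. *If $\mathcal A$ is approximately margin maximizing and $K(1+m|\mathcal A|^2)\le c\min(n,d)$, then its output satisfies*
$$\operatorname{err}(W)\le\exp\Big(-\frac{cd}{K(1+m|\mathcal A|^2)}\Big).$$
2. *If $K\le c\min(\alpha n,\alpha^2d)$, then GD reaches zero loss in finitely many steps and $\operatorname{err}(W)\le\exp(-c\alpha^2d/K)$.*

The proof is in Appendix C.2. The case $d=\Omega(n)$, $\gamma=\Omega(1/k)$ of the first part is Theorem 3.2 of Karhadkar et al. As a new example, take $\alpha$ and $\gamma$ constant and $k=\sqrt n$. Then GD overfits benignly already at $d=C\sqrt n\log n$.

No guarantee that holds for all widths can allow a smaller order of dimension. The next result is proved in Appendix B.

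**Proposition 3.2.** *If $n\to\infty$ and $d=o(k\log(en/k))$, then with probability tending to one the data are not linearly separable. In that case no network with $m=1$ has zero loss, and at every width GD started from zero never reaches zero loss.*

We turn to signals weaker than $1/k$, where we determine the error precisely. Define

$$S=\Big(1-\frac{2k}{n}\Big)\sqrt{\frac{d}{4k+1/(n\gamma^2)}}.$$

For extremely weak signals, an initialization aligned with $v$ could outweigh what is learned from the data. We exclude this through the condition

$$m\sqrt\gamma\,\max_j|\langle w_j^{(0)},v\rangle|\le c\big(n\gamma+\sqrt{n/d}\big).\tag{1}$$

**Theorem 3.3.** *For every $\alpha\in(0,1]$ and $\epsilon\in(0,1/2)$ there is $c>0$ with the following property. Suppose that (1) holds and*

$$d\ge n/c,\qquad 1/c\le k\le(\tfrac12-\epsilon)n,\qquad \gamma\le c/k.$$

*Then with probability at least $1-C/n$, GD reaches zero loss in finitely many steps and*

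$$\Phi\big(-(1+\epsilon)S-\epsilon\big)\le\operatorname{err}(W)\le\Phi\big(-(1-\epsilon)S+\epsilon\big).$$

The proof is in Appendix C.3. Condition (1) is mild. When $\min_i\|x_i\|^2\ge1/2$, Assumption 1 bounds its left side by $\sqrt{2\gamma}$, so (1) is automatic if $d\le4c^4n^3$ or if $\gamma\ge2/(cn)^2$.

Two special cases illustrate the formula, with $k\to\infty$ and $d/n\to\infty$ arbitrarily slowly.

- If $k/n\to\nu<1/2$ and $\gamma\sqrt{nd}\to b$, the test error tends to $\Phi(-(1-2\nu)b)$. This describes the entire transition from chance level to zero error.
- If $1/\sqrt{nk}\ll\gamma\ll1/k$, the test error is $\exp(-(1+o(1))\,d/(8k))$.

Together with a lower bound at strong signal, Theorems 3.1 and 3.3 cover every signal strength (Appendix C.4).

**Corollary 3.4.** *There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose $d\ge Cn$, $C\le k\le cn$ and (1) holds. For any $\gamma\in(0,1)$, with probability at least $1-C/k$, GD reaches zero loss and*

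$$C^{-1}e^{-CE}\le\operatorname{err}(W)\le e^{-cE},\qquad E=\min\{d/k,\ nd\gamma^2\}.$$

In this setting, overfitting is therefore benign if and only if $d/k\to\infty$ and $\gamma\sqrt{nd}\to\infty$.

One might expect a stronger signal only to help, so that all noise rates below $1/2$ would be tolerated for larger $\gamma$ as well. This is false.

**Theorem 3.5.** *Let $\nu\in(1/3,1/2)$. For every sufficiently large $\kappa$ there is $\alpha_0>0$ such that the following holds for each fixed $\alpha\in(0,\alpha_0]$. Suppose $n\to\infty$, $k/n\to\nu$, $n\gamma\to\kappa$ and $d/n\to\infty$. With probability tending to one, GD started from $W^{(0)}=0$, at any width, reaches zero loss and*

$$\operatorname{err}(W)\ge1-e^{-cd/n},\qquad c=c(\nu,\kappa,\alpha)>0.$$

The proof is in Appendix D. For the same $n,d,k,\alpha$ and initialization, Theorem 3.3 gives vanishing error whenever $1/\sqrt{nd}\ll\gamma\ll1/n$. Hence the upper bound on $\gamma$ in Theorem 3.3 cannot be dropped, and Corollary 3.4 does not extend to all noise rates below $1/2$.

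## 4 Monotone coefficients and cross-talk: outline of the proofs

We first rescale the problem. Put $\rho=\gamma/(1-\gamma)$, $\tilde n_i=\hat y_in_i$, and

$$\xi_i=\sqrt\rho\,\beta_iv+\tilde n_i,\qquad \theta_j=(-1)^jm\sqrt{1-\gamma}\,w_j,\qquad h=\eta m(1-\gamma).$$

Let $N$ be the matrix with rows $\tilde n_i$, and let $H=NN^\top-I$. Let $s_j=\sqrt\rho\langle\theta_j,v\rangle$, and let $z_j$ be the component of $\theta_j$ orthogonal to $v$.

Set $\varepsilon_{ij}=(-1)^j\hat y_i$, and say that neuron $j$ *matches* point $i$ if this sign is positive. With $\phi_+(r)=\max(r,\alpha r)$ and $\phi_-(r)=\min(r,\alpha r)$, the margin of point $i$ is

$$M_i=\hat y_if(W,x_i)=\frac1m\sum_j\phi_{\varepsilon_{ij}}(r_{ij}),\qquad r_{ij}=\langle\theta_j,\xi_i\rangle.$$

We call point $i$ *active* if $M_i<1$. The *gate* $g_{ij}=\dot\sigma(\langle w_j,x_i\rangle)$ is the slope of $\phi_{\varepsilon_{ij}}$ at $r_{ij}$. One GD step adds $h\sum_{i\text{ active}}g_{ij}\xi_i$ to $\theta_j$, and we let it advance time by $h$.

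Let $u_i(t)$ and $q_{ij}(t)$ be the sums of $h$ and of $hg_{ij}$ over the steps before time $t$ at which $i$ is active. Let $U=\sum_iu_i$ and $q_j=(q_{ij})_i$. Then $\alpha u_i\le q_{ij}\le u_i$, and

$$s_j=s_j(0)+\rho\langle\beta,q_j\rangle,\qquad z_j=z_j(0)+N^\top q_j,\tag{2}$$

$$r_{ij}=\beta_is_j+q_{ij}+e_{ij},\qquad e_j=Nz_j(0)+Hq_j.\tag{3}$$

**1. Bound the margin without inverting the noise matrix.** For $d<n$ the matrix $NN^\top$ is singular. It is enough that its principal submatrices of order $2k$ are well conditioned. This gives Theorem 3.1.

**2. Control the cross-talk at all times.** Without near orthogonality, we have no useful bound on each individual term $e_{ij}$. However, every coordinate of $q_j(t)$ is nondecreasing. Lemma A.4 is a maximal inequality that holds simultaneously for all such paths and loses no logarithm. It shows that most points have small cross-talk throughout training.

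**3. Compute the final coefficients.** When $k\gamma$ is small, the corrupt points barely move the signal components. We can then follow the clean and corrupt points separately. Neurons of equal parity end up nearly equal, so the decision boundary is nearly linear. This gives Theorem 3.3.

**4. Account for the path at stronger signal.** When $k\gamma$ is large, the signal learned early in training turns on the nonmatching gates of the corrupt points. The resulting updates are never undone. At high noise rates they eventually reverse the sign of the signal components. This gives Theorem 3.5.

## 5 Conclusion

For leaky ReLU networks trained on the hinge loss, we have found the optimal order of the input dimension, the signal threshold for benign overfitting, and the sharp test error at weak signal. We have also shown that a stronger signal can make GD fail at noise rates that it otherwise tolerates.

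Some questions remain. For $\gamma=\Omega(1/k)$ we determine neither the constant in the exponent nor the largest tolerable noise rate. For $d=O(n)$ we do not claim that the signal condition in Theorem 3.1 is necessary. Below the threshold of Proposition 3.2, a wide randomly initialized network might still interpolate, and our methods do not apply there.

## Appendix A. Preliminaries on random vectors and matrices

Let $\tilde n$ be a fresh noise vector, independent of the test label $y$. The test margin has the law of

$$yf(W,x)=\frac1m\sum_j\phi_{(-1)^jy}\big(s_j+\langle z_j,\tilde n\rangle\big).\tag{4}$$

**Lemma A.1.** *For fixed vectors $z_j$, $Z=\frac1m\sum_j\|z_j\|$ and $t\ge0$,*

$$\mathbb P\Big(\frac1m\sum_j|\langle z_j,\tilde n\rangle|>(1+t)\frac Z{\sqrt d}\Big)\le e^{-t^2/2}.$$

*Proof.* The random variable is a $Z/\sqrt d$-Lipschitz function of a standard Gaussian vector, with mean at most $Z/\sqrt d$. Apply Gaussian concentration. ∎

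Let $\Delta_p$ be the largest norm of a principal submatrix of $H$ of order at most $p$. Let $L_p=p\log(en/p)$, which increases from $\log(en)$ to $n$ on $[1,n]$.

**Lemma A.2.** *If $p\in[n]$, $b\ge0$ and $L_p+b\le d$, then $\Delta_{2p}\le C\sqrt{(L_p+b)/d}$ with probability at least $1-2e^{-b}$. For all $n,d$, we have $\|N\|\le C(1+\sqrt{n/d})$ with probability at least $1-2e^{-d}$.*

*Proof.* An $l\times d'$ standard Gaussian matrix $G$ satisfies $\|GG^\top/d'-I\|\le C(a+a^2)$ with probability at least $1-2e^{-t^2}$, where $a=(\sqrt l+t)/\sqrt{d'}$ (Vershynin, 2018, Theorem 4.6.1). Apply this with $d'=d-1$, $l=\min(2p,n)$ and $t^2=2L_p+b$ to each of the at most $e^{2L_p}$ sets of $l$ rows of $\sqrt dN$. For the second claim take $l=n$ and $t^2=d$. ∎

Let $\omega$ be the event that $\Delta_{2p}\le C\sqrt{L_p/d}$ for all $p\in[n]$, and that $|\mathcal G_+|-|\mathcal G_-|$ and $|\mathcal B_+|-|\mathcal B_-|$ are at most $n^{2/3}$ in absolute value. If $d\ge3n$, then Lemma A.2 with $b=2\log n$ and Hoeffding's inequality give $\mathbb P(\omega)\ge1-C/n$. On $\omega$ we have $\|H\|\le C\sqrt{n/d}$.

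**Lemma A.3.** *Let $a\in\mathbb R^n$, let $T$ index its $p$ largest entries in absolute value, and let $I\subset[n]$ satisfy $|I|\le p$. Then*

$$\|(Ha)_I\|\le\Delta_{2p}\big(\|a_T\|+\|a\|_1/\sqrt p\big).$$

*Proof.* Sort the entries by decreasing absolute value into consecutive blocks $T_0=T,T_1,\dots$ of size $p$, the last possibly smaller. Then $\|H_{I,T_l}\|\le\Delta_{2p}$ and $\|a_{T_{l+1}}\|\le\|a_{T_l}\|_1/\sqrt p$. Sum over $l$. ∎

The next lemma is our substitute for near orthogonality. The path in it may depend on the data in any way.

**Lemma A.4.** *On $\omega$, every finite coordinatewise nondecreasing sequence $q(t)\in\mathbb R^n$, starting at $0$ and ending at $q$, satisfies*

$$\Big(\sum_{i=1}^n\max_t|(Hq(t))_i|^2\Big)^{1/2}\le C\sqrt{n/d}\,\|q\|.$$

*Proof.* Let $t_i$ attain the $i$-th maximum. Traverse the polygonal path through the points $q(t)$ at constant $\ell^1$ speed in total time $1/2$. For each $i$, insert a separate pause of length $1/(2n)$ at $q(t_i)$. This gives a nondecreasing path $\hat q$ on $[0,1]$ that is $2\|q\|_1$-Lipschitz in $\ell^1$.

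Choose $L$ with $2n\le2^L<4n$. The $i$-th pause, viewed as a half-open interval, contains a multiple $\lambda_i<1$ of $2^{-L}$. The $\lambda_i$ are distinct and $\hat q(\lambda_i)=q(t_i)$.

The binary expansion of $\lambda_i$ partitions $[0,\lambda_i)$ into dyadic intervals, with at most one of each length $2^{-\ell}$, $1\le\ell\le L$. An interval $J$ of length $2^{-\ell}$ is used only if $\lambda_i$ lies in the next interval of that length. Hence the set $I_J$ of indices using $J$ has at most $p=\min(n,2^{L-\ell})$ elements, and $n2^{-\ell}\le p\le4n2^{-\ell}$.

Let $a_J\ge0$ be the increment of $\hat q$ over $J$. Summing over the intervals of length $2^{-\ell}$,

$$\sum_J\|a_J\|^2\le\|q\|^2,\qquad \sum_J\|a_J\|_1^2\le2^{1-\ell}\|q\|_1^2\le2p\|q\|^2.$$

Lemma A.3 now gives

$$\sum_J\|(Ha_J)_{I_J}\|^2\le6\Delta_{2p}^2\|q\|^2\le C\,\frac nd\,(1+\ell)2^{-\ell}\|q\|^2.$$

The sets $I_J$ at a given level are disjoint. Taking square roots and summing over $\ell$ proves the claim by the triangle inequality. ∎

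## Appendix B. Linear separability and the norm of the max-margin classifier

Let $\Gamma=(1-\gamma)\|w^*\|^2$, with $\Gamma=\infty$ for nonseparable data. It is the least constant such that

$$\|\lambda\|_1\le\sqrt\Gamma\,\Big\|\sum_i\lambda_i\xi_i\Big\|\quad\text{for all }\lambda\ge0.\tag{5}$$

Indeed, pairing with $\sqrt{1-\gamma}\,w^*$ gives (5). Conversely, if the shortest vector $a$ in the convex hull of the $\xi_i$ is nonzero, then $\langle a/\|a\|^2,\xi_i\rangle\ge1$ for all $i$.

**Lemma B.1.** *If $\Delta_{2k}\le1/10$, then $\Gamma\le C(k+1/\rho)$. If $\|H\|\le1/2$, then $\Gamma\le2n$.*

*Proof.* We have $\|\sum_i\lambda_i\xi_i\|^2=\rho\langle\beta,\lambda\rangle^2+\|N^\top\lambda\|^2$. Together with $\|\lambda\|_1\le\sqrt n\|\lambda\|$, this gives the second claim.

For the first claim, let $T$ index the $k$ largest entries of $\lambda\ge0$. Since $\lambda_T=(NN^\top\lambda)_T-(H\lambda)_T$, Lemma A.3 gives

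$$\|\lambda_T\|\le1.05\|N^\top\lambda\|+0.1\big(\|\lambda_T\|+\|\lambda\|_1/\sqrt k\big).$$

Thus $\|\lambda_{\mathcal B}\|_1\le\sqrt k\|\lambda_T\|\le1.2\sqrt k\|N^\top\lambda\|+\|\lambda\|_1/9$. Substituting into $\|\lambda\|_1=\langle\beta,\lambda\rangle+2\|\lambda_{\mathcal B}\|_1$ yields

$$\tfrac79\|\lambda\|_1\le\big(\rho^{-1/2}+2.4\sqrt k\big)\Big\|\sum_i\lambda_i\xi_i\Big\|.\qquad∎$$

We will repeatedly use the following identity, which holds because $\sigma$ has slopes in $[\alpha,1]$:

$$\phi_+(a)+\phi_-(b)=\sigma(a)-\sigma(-b)=\lambda(a+b)\quad\text{for some }\lambda\in[\alpha,1].\tag{6}$$

*Proof of Proposition 3.2.* The vectors $p_i=\sqrt d\,y_in_i$ are independent standard Gaussians in $v^\perp$. A separator gives $a\in\mathbb R$ and $z\perp v$ with $\beta_i(a+\langle z,p_i\rangle)>0$ for all $i$. Both signs of $\beta_i$ occur, so $z\ne0$ and we may take $\|z\|=1$. Put $\epsilon=\frac14\sqrt{k/n}$ and $t=-\Phi^{-1}(\epsilon)$, so that $t^2\ge c\log(en/k)$.

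By the $\epsilon$-net theorem (Blumer et al., 1989), $C\epsilon^{-1}(d\log(2/\epsilon)+\log(2/\delta))$ independent samples meet every halfspace in $\mathbb R^{d-1}$ of probability at least $\epsilon$, except with probability $\delta$. Here $\epsilon n\to\infty$ and

$$d\log(2/\epsilon)=o\big(k\log^2(en/k)\big)=o(\epsilon n).$$

So with probability tending to one, for every unit $z$ some clean point has $\langle z,p_i\rangle\le-t$. This forces $a>t$, and then every corrupt point has $\langle z,p_i\rangle<-t$. Hence $\|\sum_{\mathcal B}p_i\|^2\ge k^2t^2$. By Markov's inequality this has probability at most $d/(kt^2)\to0$.

If $m=1$, or if GD starts from zero, then neurons of equal parity coincide. By (6) the sign of $f$ is then the sign of a linear function, so zero loss would imply separability. ∎

## Appendix C. Leaky ReLU networks

### C.1 Training dynamics

In the rescaled variables, Assumption 1 reads $h\le1/(n\max_i\|\xi_i\|^2)$ and $\|\theta_j(0)\|\le\sqrt\alpha/\min_i\|\xi_i\|$. When $\|H\|\le1/2$, it gives $h\le2/n$ and $\|\theta_j(0)\|\le\sqrt2$. Let $G=\frac1{2m}\sum_j\|\theta_j\|^2$. In this appendix, quantities without a time argument refer to the end of training.

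**Lemma C.1.** *On separable data, GD stops at zero loss after finitely many steps. At all times, $U(t)\le8\Gamma/\alpha^2$ and $G(t)\le17\Gamma/\alpha^2$.*

*Proof.* A step with active set $F$ increases $G$ by at most

$$h\sum_{i\in F}M_i+h^2|F|^2\max_i\|\xi_i\|^2\le2h|F|.$$

Hence $G(t)\le G(0)+2U(t)$. Applying (5) to coordinate vectors gives $G(0)\le\Gamma$. Applying it to $q_j(t)$ gives $\alpha U(t)\le\sqrt\Gamma\|\theta_j(t)-\theta_j(0)\|$. Squaring and averaging over $j$, we obtain $\alpha^2U(t)^2\le4\Gamma(\Gamma+U(t))$, and both bounds follow. Every step at positive loss increases $U$ by at least $h$, so there are finitely many such steps. ∎

### C.2 Benign overfitting in low dimension

Define $Z=\frac1m\sum_j\|z_j\|$ and $A_y=\frac1m\sum_j\phi_{(-1)^jy}(s_j)$. Note that $Z\le2\sqrt G$.

*Proof of Theorem 3.1.* By Lemma A.2 and Hoeffding's inequality, with the stated probability we have $\Delta_{2k}\le1/10$, $\|N\|\le C(1+\sqrt{n/d})$ and $|\mathcal G_\pm|\ge n/8$. If $d\ge C_0n$ for a large absolute constant $C_0$, we also have $\|H\|\le C\sqrt{n/d}\le1/2$. Lemma B.1 gives separability and $\Gamma\le CK$.

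For $i\in\mathcal G_y$, zero loss implies $1\le A_y+\frac1m\sum_j|\langle z_j,\tilde n_i\rangle|$. Averaging over $i$,

$$A_y\ge1-\frac8{nm}\sum_j\|Nz_j\|_1\ge1-\frac{CZ}{\sqrt{\min(n,d)}}.\tag{7}$$

If $A_\pm\ge1/2$ and $Z\le\sqrt d/8$, then (4) and Lemma A.1 give

$$\operatorname{err}(W)\le\exp\big(-d/(32Z^2)\big).\tag{8}$$

In part 1, $G=\frac m2(1-\gamma)\|W\|_F^2\le\frac m2|\mathcal A|^2\Gamma$. Thus $Z^2\le Cm|\mathcal A|^2K$, and (7) and (8) prove the claim.

In part 2, Lemma C.1 gives $Z^2\le CK/\alpha^2$. If $d<C_0n$, the same argument applies. Otherwise we use $Nz_j=q_j+e_j$. By (5) and Lemma C.1, $\frac1m\sum_j\|q_j\|_1\le CK/\alpha$. By (2), $\|q_j\|\le\sqrt2\|z_j-z_j(0)\|$, so (3) gives $\|e_j\|\le C+C\sqrt{n/d}\,\|z_j\|$. The first inequality of (7) now yields

$$A_y\ge1-C\Big(\frac K{\alpha n}+\frac1{\sqrt n}+\frac Z{\sqrt d}\Big)\ge\frac12,$$

and (8) finishes the proof. ∎

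### C.3 The sharp test error

*Proof of Theorem 3.3.* We show that the conclusion holds deterministically on $\omega$. If no $c$ worked, there would be a sequence of counterexamples with data in $\omega$ and $c\to0$. It therefore suffices to prove, along a subsequence of any such sequence, that

$$\Phi^{-1}(\operatorname{err}(W))=-S+o(1+S).$$

Constants may depend on $\alpha$ and $\epsilon$. All $o(\cdot)$ terms are uniform in $i,j,t$, and the width may vary along the sequence.

Put

$$\kappa=n\rho,\qquad \tau=\frac1{1+\kappa},\qquad R^2=k+n\tau^2,$$

and pass to a subsequence on which $\kappa$ converges in $[0,\infty]$. Since $k\to\infty$ and $k\rho\to0$, we eventually have

$$k\le n\tau,\quad R^2\le2n\tau,\quad \rho n\tau\le1,\quad \min(n,1/\rho)\le2n\tau.$$

Also $R\to\infty$, $h=o(\tau)$ and $|s_j(0)|\le\sqrt{2\rho}=o(1)$. Lemmas B.1 and C.1 show that GD terminates with $U\le Cn\tau$. Hence $|s_j(t)|\le C$ by (2).

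Let $e^*_{ij}=\max_t|e_{ij}(t)|$ and $\bar e_i=\frac1m\sum_je^*_{ij}$. By Lemma A.4,

$$\max_j\|e_j^*\|+\|\bar e\|\le C+C\sqrt{n/d}\,\|u\|.\tag{9}$$

**Step 1: the updates are spread evenly over the clean points.** Let $B_i(t)=\frac1m\sum_j\phi_{\varepsilon_{ij}}(\beta_is_j(t))$. This is bounded, and it is the same for all $i\in\mathcal G_y$. By (3),

$$B_i(t)+2\alpha^2u_i(t)-\bar e_i\le M_i(t)\le B_i(t)+2u_i(t)+\bar e_i.\tag{10}$$

Considering the last time at which $i$ is active gives $u_i\le C(1+\bar e_i)$.

Now let $i,l\in\mathcal G_y$ and $b=(2u_l+\bar e_i+\bar e_l)/(2\alpha^2)$. Once $u_i(t)\ge b$, (10) gives $M_l(t)\le M_i(t)$, so $l$ is active whenever $i$ is. Hence $u_i\le b+h+u_l$. Averaging over $l\in\mathcal G_y$, a set of size at least $n/5$, we get

$$u_i\le C\big(\tau+\bar e_i+\|\bar e\|/\sqrt n\big),\qquad i\in\mathcal G.\tag{11}$$

Thus $\|u\|\le C(R+\|\bar e\|)$. Combined with (9), this gives

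$$\|u\|\le CR,\qquad \max_j\|e^*_j\|+\|\bar e\|=o(R).\tag{12}$$

We record two consequences.

(a) For fixed $\delta>0$, each of the sets $\{i:e^*_{ij}>\delta\}$ and $\{i:\bar e_i>\delta\}$ has size $o(R^2)$. By Cauchy–Schwarz, the sum of $u_i$ over such a set is $o(R^2)=o(n\tau)$.

(b) If $b\in\mathbb R^{\mathcal G}$ satisfies $|b_i|\le u_i+C\tau$ and $\|b\|_1=o(n\tau)$, then $\|b\|=o(R)$. Indeed, (11) and (12) give $\|b\|^2\le C\tau\|b\|_1+o(R)\|b\|$.

**Step 2: the gates of clean points.** Write $U_y(t)=\sum_{\mathcal G_y}u_i(t)$ and $U_{\mathcal G}=U_++U_-$. Since $\rho\sum_{\mathcal B}u_i\le C\rho k+o(\rho R^2)=o(1)$, we have

$$s_j(t)=\rho\sum_{i\in\mathcal G}q_{ij}(t)+o(1).$$

So for clean $i$,

$$r_{ij}(t)\ge\alpha\big(u_i(t)+\rho U_{\mathcal G}(t)\big)-e^*_{ij}-o(1).\tag{13}$$

Let $g^\circ_{ij}=1$ if $j$ matches $i$, and $g^\circ_{ij}=\alpha$ otherwise. The gate equals $g^\circ_{ij}$ whenever $r_{ij}>0$. Therefore (13) gives

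$$|q_{ij}(t)-g^\circ_{ij}u_i(t)|\le Ce^*_{ij}+o(1).\tag{14}$$

We also need a bound on the sum of these differences. Fix $j$ and $\delta>0$. If $e^*_{ij}\le\delta$, the gate can differ from $g^\circ_{ij}$ only while both $u_i(t)\le C\delta$ and $\rho U_{\mathcal G}(t)\le C\delta$. Such updates contribute at most $C\delta\min(n,1/\rho)+nh$ to $U_{\mathcal G}$. The remaining points contribute $o(n\tau)$ by (a). As $\delta$ is arbitrary,

$$\sum_{i\in\mathcal G}|q_{ij}(t)-g^\circ_{ij}u_i(t)|=o(n\tau).\tag{15}$$

It follows that

$$s_j(t)=\rho\big(U_y(t)+\alpha U_{-y}(t)\big)+o(1),\qquad y=(-1)^j.\tag{16}$$

By (13), $\phi_{\varepsilon_{ij}}(r_{ij})=g^\circ_{ij}r_{ij}+O(e^*_{ij})+o(1)$. Using (3), (14) and (16), we obtain for $i\in\mathcal G_y$

$$M_i(t)=(1+\alpha^2)\big(u_i(t)+\rho U_y(t)\big)+2\alpha\rho U_{-y}(t)+O(\bar e_i)+o(1).\tag{17}$$

**Step 3: the coefficients of clean points.** Put

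$$t_1=\big(1+\alpha^2+\kappa(1+\alpha)^2/2\big)^{-1}\asymp\tau.$$

Fix a small $\delta>0$. Call a clean point *regular* if $\bar e_i\le c\delta$, with $c$ chosen so that the $O(\bar e_i)$ term in (17) is at most $\delta/2$. By (a), only $o(n\tau)$ clean points are not regular.

We have $u_i(t)\le t$ and $\rho|\mathcal G_\pm|=\kappa/2+o(1/\tau)$. So for $t\le t_1$, (17) gives $M_i(t)\le t/t_1+\delta/2+o(1)$ at regular points. They are therefore active at all steps with $t\le(1-\delta)t_1$.

Let $t'$ be the time of the next step. For $t\ge t'$ and regular $i$, put $\chi_i(t)=u_i(t)-t'\ge0$, and let $V_y(t)$ be the sum of $\chi_i(t)$ over regular $i\in\mathcal G_y$. Then (17) gives

$$M_i(t)\ge1-2\delta+\chi_i(t)+\rho V_y(t).$$

A regular point of $\mathcal G_y$ is thus active only while $\chi_i(t)<2\delta$ and $\rho V_y(t)<2\delta$. Hence $V_y(t)\le2\delta\min(n,1/\rho)+nh$ at all times. Using (a) for the other points and letting $\delta\to0$,

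$$\sum_{i\in\mathcal G}|u_i(t)-t_1|=o(n\tau)\quad\text{uniformly for }t\ge t_1.\tag{18}$$

Set $q^\circ_{ij}=g^\circ_{ij}t_1$ for $i\in\mathcal G$. By (15), (18) and (b), the restriction of $q_j-q_j^\circ$ to $\mathcal G$ is $o(n\tau)$ in $\ell^1$ and $o(R)$ in $\ell^2$.

**Step 4: the coefficients of corrupt points.** We define $q^\circ_{ij}$ on $\mathcal B$ so that the restriction of $q_j-q_j^\circ$ to $\mathcal B$ has norm $o(R)$. Its $\ell^1$ norm is then $o(\sqrt kR)=o(n\tau)$.

If $\kappa$ has a finite positive limit, then $k=o(n)$ and $R\asymp\sqrt n$. Since $\|u_{\mathcal B}\|\le C(\sqrt k+\|\bar e\|)=o(R)$, we may take $q^\circ_{ij}=0$.

Otherwise, set $(a,t_0)=(0,0)$ if $\kappa\to0$, and $(a,t_0)=(1/(1+\alpha),t_1)$ if $\kappa\to\infty$. In both cases $t_0=o(1)$ and $s_j(t)=a+o(1)$ for $t\ge t_0$. This follows from (2) in the first case, and from (16) and (18) in the second. Thus, for corrupt $i$ and $t\ge t_0$,

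$$|r_{ij}(t)-(q_{ij}(t)-a)|\le e^*_{ij}+o(1).$$

Define increasing bi-Lipschitz functions $\psi_\pm$ by $\psi_\pm^{-1}(r)=\int_{-a}^rdr'/\phi_\pm'(r')$.

Consider an update of $i$ at a time $t\ge t_0$ with $|q_{ij}(t)-a|>e^*_{ij}+h+o(1)$. Its gate is $\phi'_{\varepsilon_{ij}}(q_{ij}(t)-a)$, so it increases both $u_i$ and $\psi^{-1}_{\varepsilon_{ij}}(q_{ij}-a)$ by exactly $h$. Each update increases $q_{ij}$ by at least $\alpha h$. The other updates therefore change these two quantities by $O(e^*_{ij})+o(1)$ in total. Hence

$$q_{ij}(t)=a+\psi_{\varepsilon_{ij}}(u_i(t))+O(e^*_{ij})+o(1).$$

For $t\ge t_0$ we obtain $M_i(t)=\Psi(u_i(t))+O(\bar e_i)+o(1)$, where $\Psi=\phi_+\circ\psi_++\phi_-\circ\psi_-$ has slope at least $2\alpha^2$. The margin is below one at the last update of $i$ and at least one at termination. Since updates before $t_0$ contribute only $o(1)$,

$$u_i=\Psi^{-1}(1)+O(\bar e_i)+o(1).$$

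If $a=0$, then $\Psi^{-1}(1)=1/(1+\alpha^2)$, and we take $q^\circ_{ij}=g^\circ_{ij}/(1+\alpha^2)$. If $a=1/(1+\alpha)$, then $\psi_+$ and $\psi_-$ both equal $a$ at the point $a+a/\alpha$, where $\Psi=(1+\alpha)a=1$. We then take $q^\circ_{ij}=2a$. In both cases (12) gives the required bound.

**Step 5: the limiting linear classifier.** The vector $q_j^\circ$ depends only on the parity of $j$. Put $s_j^\circ=\rho\langle\beta,q_j^\circ\rangle$ and $z_j^\circ=N^\top q_j^\circ$. By (2) and Steps 3 and 4,

$$|s_j-s_j^\circ|=o\big(\kappa\tau+R/\sqrt d\big),\qquad \|z_j-z_j^\circ\|=o(R).\tag{19}$$

Here $|s_j(0)|=m\sqrt\gamma|\langle w_j^{(0)},v\rangle|$ is controlled by (1) when $\kappa\le1$, and by $s_j(0)=o(1)$ when $\kappa>1$.

Let $s^\circ=s_1^\circ+s_2^\circ$ and $z^\circ=z_1^\circ+z_2^\circ$. The vector $q_1^\circ+q_2^\circ$ equals $(1+\alpha)t_1$ on $\mathcal G$ and $b(1+\alpha)t_1$ on $\mathcal B$, where

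- $b=1+o(1)$ if $\kappa\to0$,
- $b=0$ if $\kappa$ has a finite positive limit,
- $b=(2+o(1))\kappa$ if $\kappa\to\infty$.

Since $\|H\|\to0$, we get $s^\circ\asymp\kappa\tau$, $\|z^\circ\|\asymp R$, and

$$S':=\frac{\sqrt d\,s^\circ}{\|z^\circ\|}=(1+o(1))\frac{\sqrt d\,\rho\,(n-k-kb)}{\sqrt{n-k+kb^2}}=(1+o(1))S.$$

The last equality uses $kn\rho^2\to0$ in the first two cases, and $k+kb=o(n)$ in the last two.

**Step 6: the test error.** Let $\varsigma=\|z^\circ\|/\sqrt d$ and $g=\langle z^\circ,\tilde n\rangle/\varsigma\sim\mathcal N(0,1)$. By (4) and (6), there is a random $\lambda\in[\alpha,1]$ such that

$$|yf(W,x)-\lambda\varsigma(S'+g)|\le D:=\frac1m\sum_j\big(|s_j-s_j^\circ|+|\langle z_j-z_j^\circ,\tilde n\rangle|\big).$$

Fix $\delta\in(0,1)$ and put $\ell=\delta(1+S')$. By (19) and Lemma A.1, $\mathbb P(D>\alpha\varsigma\ell)\le\exp(-T(1+S')^2)$ for some $T\to\infty$. Outside this event, $yf(W,x)$ has the sign of $S'+g$ whenever $|S'+g|>\ell$.

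Every interval of length $\ell$ inside $[-S'-2\ell,-S'+2\ell]$ has Gaussian mass at least $\delta e^{-C(1+S')^2}$. This eventually exceeds the exceptional probability. Hence

$$\Phi(-S'-2\ell)\le\operatorname{err}(W)\le\Phi(-S'+2\ell).$$

Since $\delta$ is arbitrary, the proof is complete. ∎

### C.4 Matching bounds at every signal strength

*Proof of Corollary 3.4.* Constants may depend on $\alpha$. Let $c_0$ be the constant of Theorem 3.3 for $\epsilon=1/4$. If $k\gamma\le c_0$, that theorem gives both bounds, because $S^2\asymp E$.

If $k\gamma>c_0$, then $K\le(1+1/c_0)k$, and $E=d/k$ once $c\le c_0^2$. Theorem 3.1 gives the upper bound. For the lower bound we follow the argument for Theorem 3.3 of Karhadkar et al. We work on $\omega$ and assume $|\mathcal B_\pm|\ge k/4$, which fails with probability at most $2e^{-k/8}$.

Let $\bar s=\frac1m\sum_js_j$ and $\bar z=\frac1m\sum_jz_j$. For a given $\tilde n$, the margins (4) for the two values of $y$ sum to $(1+\alpha)(\bar s+\langle\bar z,\tilde n\rangle)$. Hence

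$$\operatorname{err}(W)\ge\tfrac12\,\mathbb P\big(\bar s+\langle\bar z,\tilde n\rangle\le0\big).$$

If $\bar s\le0$, this is at least $1/4$, so assume $\bar s>0$.

For $i\in\mathcal B_y$, zero loss gives $1+A_y\le\frac1m\sum_j|\langle z_j,\tilde n_i\rangle|$. Averaging over $i$ and summing over $y$,

$$2+(1+\alpha)\bar s\le CZ/\sqrt k.$$

In particular $Z\ge c\sqrt k$. By (2) and $\alpha u\le q_j\le u$, we have $Z\le C+C\|u\|$ and $\|\bar z\|\ge\alpha\|u\|-C$. For large $k$ it follows that $\|\bar z\|\ge cZ\ge c\sqrt k\,\bar s$. Therefore $\operatorname{err}(W)\ge\frac12\Phi(-C\sqrt{d/k})$. ∎

## Appendix D. Non-benign overfitting at high noise rates

*Proof of Theorem 3.5.* Put $P=\kappa(1-\nu)/2$ and $Q=\kappa\nu/2$. The condition $\nu>1/3$ is equivalent to $(1-2\nu)(1-\nu)<2\nu^2$. So for large $\kappa$,

$$P-Q>1,\qquad (P-Q)(1+P)<2Q^2.\tag{20}$$

We work on $\omega$, where $\rho|\mathcal G_\pm|\to P$ and $\rho|\mathcal B_\pm|\to Q$. Constants may depend on $\nu$, $\kappa$ and $\alpha$, except that those in $O(\alpha)$ and $O(\alpha^2)$ do not depend on $\alpha$.

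Neurons of equal parity coincide, and we index them by $\pm$. For each point, let $\mathbf q_i,\mathbf r_i\in\mathbb R^2$ list its coefficients and preactivations, with the matching neuron first. The margin at $(r,r')$ is $\phi_+(r)+\phi_-(r')$.

Lemmas B.1 and C.1 give termination, $U\le Cn$ and $\|z_\pm\|\le C\sqrt n$. By (2), $\|u\|\le C\sqrt n$. Lemma A.4 then gives $\|e^*_\pm\|=o(\sqrt n)$.

**Step 1: a reference path.** We assign coefficients $(a,a')$ to every clean point and $(b,b')$ to every corrupt point, and put $s=P(a+a')-Q(b+b')$. The reference preactivations $\mathbf r_i^\circ$ are $(a+s,a'+s)$ for clean points and $(b-s,b'-s)$ for corrupt points.

Initially $(a,a',b,b')=(t,\alpha t,\alpha t,t)$, so that $s=\zeta t$ with $\zeta=(1+\alpha)(P-Q)>1$. Let $t_1$ be the time at which the clean margin reaches one. From then on we hold that margin at one, as follows.

While $a'+s>0$, we keep $a'=\alpha a$ and $(1+\alpha)s+(1+\alpha^2)a=1$. This means

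$$s=s_0-\mu(b+b'),\qquad s_0=\frac{P(1+\alpha)}D,\quad \mu=\frac{Q(1+\alpha^2)}D,\quad D=1+\alpha^2+P(1+\alpha)^2.$$

If $a'+s$ reaches zero, we continue with $a=1-s$ and $a'=-s$, so that $s=(P-Q(b+b'))/(1+2P)$. In both regimes $s$ is a strictly decreasing function of $b+b'$.

The coefficient $b'$ grows at rate $1$ until the time $t_2>t_1$ at which $b'=s$, and then at rate $\alpha$. The coefficient $b$ grows at rate $\alpha$ until the time $t_3>t_2$ at which $b=s$, and then at rate $1$. Explicitly,

$$t_2=\frac{s_0}{1+\mu(1+\alpha)},\qquad b(t_3)=\frac{s_0-\mu(1-\alpha)t_2}{1+2\mu},\qquad b'(t_3)=b(t_3)+(1-\alpha)t_2.$$

Up to time $t_3$ the corrupt margin is at most $\alpha(1-\alpha)t_2<1$. Afterwards it grows at rate at least one. We stop the path at the time $t_4>t_3$ at which it reaches one.

We claim that $s(t_4)<0$ for small $\alpha$. Otherwise $b+b'\le s_0/\mu$ at time $t_4$, and so

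$$1\le b(t_4)+\alpha b'(t_4)\le s_0/\mu-(1-\alpha)b'(t_3).$$

As $\alpha\to0$, we have $b'(t_3)-2s_0/(1+2\mu)\to0$, and the right side tends to $P(1+P)/(Q(1+P+2Q))$. This is less than one by (20), a contradiction.

For $g\in\{\alpha,1\}$, define the convex function

$$\Lambda_g(r,r')=\max\{0,\ 1-gr-\phi_-(r')\}.$$

After $t_1$, the clean velocity is $\dot a(1,\alpha)$ with $0<\dot a\le Q(1+\alpha)^2/D<1$ in the first regime. It is $\dot a(1,1)$ with $\dot a=Q(1+\alpha)/(1+2P)<1$ in the second. Thus, at all but finitely many times, the reference velocity of each point lies in $-\partial\Lambda_g(\mathbf r_i^\circ)$, where $g$ is its matching gate. The matching reference preactivations are nonzero on $(0,t_4]$, except that the corrupt one changes sign at $t_3$.

**Step 2: a stability inequality.** For an array $q=(q_+,q_-)$, define

$$(\mathsf Rq)_\pm=q_\pm+\rho\langle\beta,q_\pm\rangle\beta,\qquad \|q\|_*^2=\tfrac1n\langle q,\mathsf Rq\rangle\asymp\tfrac1n\|q\|_F^2.$$

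By (3), $r=\mathsf Rq+e$. The reference array $q^\circ(t)$ satisfies $\mathsf Rq^\circ=r^\circ+o(1)$ entrywise.

Interpolate $q(t)$ linearly between steps and put $X(t)=\|q(t)-q^\circ(t)\|_*^2$. On $[0,t_4]$ this function is Lipschitz, uniformly in $n$. With $\mathbf r_i$ evaluated at the preceding step,

$$\tfrac12\dot X=\frac1n\sum_i\langle\mathbf r_i-\mathbf r_i^\circ,\ \dot{\mathbf q}_i-\dot{\mathbf q}_i^\circ\rangle+o(1),\qquad \frac1n\sum_i\|\mathbf r_i-\mathbf r_i^\circ\|^2\le CX+o(1).$$

Let $I(t)$ be the set of points whose actual and reference matching preactivations do not have the same strict sign. For $i\notin I(t)$, the two velocities are negative subgradients of the same convex function $\Lambda_g$, so the $i$-th term above is nonpositive. By Cauchy–Schwarz,

$$\dot X\le C\sqrt{|I(t)|/n}\,\sqrt{X+o(1)}+o(1).\tag{21}$$

On a compact subinterval of $(0,t_3)$ or of $(t_3,t_4]$, Chebyshev's inequality gives $|I(t)|/n\le CX+o(1)$. Hence $\dot X\le CX+o(1)$ there. By Grönwall's inequality, if $X=o(1)$ at the left end of such an interval, then $X=o(1)$ throughout it. It remains to handle the times near $0$ and $t_3$.

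**Step 3: leaving the origin.** Fix $\zeta'\in(1,\zeta)$ and a small $t_0\in(0,t_1)$. We show by induction that $s_\pm(t)\ge\zeta't$ at all steps up to $t_0$.

In the first step all points are active and all gates equal one. Thus $s_\pm(h)=(2(P-Q)+o(1))h\ge\zeta'h$.

At a later step, $0\le q_{ij}\le t$ and $\|e_\pm(t)\|\le\|H\|\,t\sqrt n$. So all but $o(n)$ points have $|q_{ij}+e_{ij}|<\zeta't\le s_j$ for both neurons. Their preactivations have sign $\beta_i$ and size at most $Ct_0$. For small $t_0$ they are therefore active and move with the reference velocity. Consequently $s_\pm$ increases by $(\zeta+o(1))h$, which completes the induction.

At every step after the first, all but $o(n)$ points have the reference velocity, so $X(t_0)=o(1)$. By Step 2 and the Lipschitz bound, $X(t_3)=o(1)$.

**Step 4: crossing the time $t_3$.** All but $o(n)$ points satisfy $e^*_{i\pm}=o(1)$ and $\mathbf q_i(t_3)=\mathbf q_i^\circ(t_3)+o(1)$, uniformly. Call these points regular. For a small fixed $\delta_0$, the following hold on $[t_3,t_3+\delta_0]$ by Lipschitz continuity. Regular clean points have gates $(1,\alpha)$, and regular corrupt points are active with nonmatching gate $\alpha$.

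Let $\chi_i(t)=u_i(t)-u_i(t_3)$. For regular $i,l\in\mathcal G_y$ we have $M_i-M_l=(1+\alpha^2)(\chi_i-\chi_l)+o(1)$. Once $\chi_i$ exceeds $\chi_l$ by more than this error, $l$ is active whenever $i$ is. Hence $\chi_i=\chi_y+o(1)$, where $\chi_y$ denotes the average over $\mathcal G_y$.

Let $\pi_\pm(t)=\rho\sum_{\mathcal B}(q_{i\pm}(t)-q_{i\pm}(t_3))$. The functions $\chi=(\chi_+,\chi_-)$ and $\pi=(\pi_+,\pi_-)$ are uniformly Lipschitz, so we may consider any uniform subsequential limit. In the limit, $\dot\pi_\pm\in[2\alpha Q,(1+\alpha)Q]$. The change $\Delta s$ in $(s_+,s_-)$ since $t_3$, and the vector $\mathbf m$ of clean margins minus one, satisfy

$$\Delta s=PJ\chi-\pi,\qquad \mathbf m=(1+\alpha^2)\chi+J\Delta s=\mathsf A\chi-J\pi,$$

where

$$J=\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix},\qquad \mathsf A=(1+\alpha^2)I+PJ^2.$$

Moreover, $\dot\chi_y=1$ where $\mathbf m_y<0$, and $\dot\chi_y=0$ where $\mathbf m_y>0$.

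Put $\chi^\dagger=\mathsf A^{-1}J\pi$. Expanding in $\alpha$,

$$\dot\chi^\dagger_\pm=\frac1{1+P}\Big(\dot\pi_\pm-\alpha\frac{P-1}{P+1}\dot\pi_\mp\Big)+O(\alpha^2)\in\Big[\frac{\alpha Q}{1+P}-O(\alpha^2),\ \frac Q{1+P}+O(\alpha)\Big].$$

This lies in $[0,1]$ for small $\alpha$. Therefore

$$\frac{d}{dt}\,\tfrac12(\chi-\chi^\dagger)^\top\mathsf A(\chi-\chi^\dagger)=\langle\mathbf m,\dot\chi-\dot\chi^\dagger\rangle\le0,$$

so $\chi=\chi^\dagger$ and $\mathbf m=0$. It follows that $\Delta s=-(1+\alpha^2)J^{-1}\chi$. For small $\alpha$ there is then a fixed $\vartheta<1$ such that

$$\Delta s_\pm\le\alpha\,\frac{1+\alpha^2}{1-\alpha^2}\,\chi_\mp\le\vartheta\alpha(t-t_3).$$

This holds for every subsequential limit, so it holds for finite $n$ up to $o(1)$.

The matching coefficient of a regular corrupt point grows at rate at least $\alpha$. Its matching preactivation is thus at least $(1-\vartheta)\alpha(t-t_3)-o(1)$. Hence $|I(t)|=o(n)$ for each $t\in(t_3,t_3+\delta_0]$. By (21) and dominated convergence, $X(t_3+\delta_0)=o(1)$. Step 2 then gives $X(t_4)=o(1)$.

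**Step 5: the remaining updates are negligible.** Define regular points as in Step 4, now at time $t_4$. Fix a small $\delta>0$ and put

$$Y(t)=\|q(t)-(1+\delta)q^\circ(t_4)\|_*^2.$$

At the first step after $t_4$ we have $Y\le C\delta^2+o(1)$.

As long as $Y\le\delta$, the signals $s_\pm$ are within $C\sqrt\delta+o(1)$ of $s(t_4)$. Coefficients never decrease, so every regular point then has a positive matching preactivation. An active regular point therefore has velocity $(1,g')$ for some $g'\in\{\alpha,1\}$. Both reference margins equal one at $t_4$, and $g'r'\ge\phi_-(r')$ for all $r'$. Hence

$$\big\langle(1,g'),\ (\mathsf Rq)_i-(1+\delta)(\mathsf Rq^\circ(t_4))_i\big\rangle\le M_i-(1+\delta)+o(1)<0.$$

So regular points make a nonpositive first-order contribution to each increment of $Y$. The first-order contributions of the $o(n)$ other points total at most $\frac Cn\sum u_i(1+e^*_{i+}+e^*_{i-})$, summed over those points. This is $o(1)$ by Cauchy–Schwarz. The second-order terms total at most $ChU/n=o(1)$.

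By induction, $Y\le C\delta^2+o(1)<\delta$ until GD terminates. Letting $\delta\to0$, we conclude that the final signals satisfy $s_\pm\to s(t_4)<0$.

By (4) and (6), the test margin has the sign of $s_++s_-+\langle z_++z_-,\tilde n\rangle$. The last term is a centered Gaussian with variance at most $Cn/d$. Therefore $\operatorname{err}(W)\ge1-e^{-cd/n}$. ∎
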